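# Minimax-Optimal Feature Attributions for Gradient Boosted Oblivious Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove finite-sample guarantees for the feature attributions of greedy gradient boosting with oblivious trees, the base learners of CatBoost. The results allow any fixed depth, learning rate and $\ell_2$ penalty, and assume $p$ independent binned features, $N$ samples and a bounded response. For every additive regression function, the path attribution PreDecomp recovers the components with total squared error $O(\sqrt{\log p/N})$, which is the minimax rate in high dimensions. The same stopping rule adapts to sparsity. For an arbitrary regression function, total gain and its held-out version TreeInner lie between the main effect and the total effect of each feature, up to a vanishing error. We also characterize the attributions for which TreeInner, after a half-step correction, never rewards a noisy feature in expectation. The resulting negative bias gives exact feature selection at the optimal order of signal strength, even when boosting continues far into over-fitting.

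## 1 INTRODUCTION

Gradient boosted trees are often fitted in order to learn which features matter. An individualized feature attribution (IFA), such as the method of Saabas (2014) or TreeSHAP (Lundberg et al., 2020), divides one prediction among the features. A global feature attribution (GFA), such as total gain (Chen and Guestrin, 2016), gives each feature one score.

Sun (2022) connected the two. That paper defines an IFA for $\ell_2$-regularized trees, PreDecomp, whose inner product with the training residuals is the total gain. It proposes the same inner product on held-out data, TreeInner, for feature selection. It leaves two questions.

The first is whether these attributions recover the truth. Proposition 2 of Sun (2022) asserts that PreDecomp recovers an additive model from infinite data when the features are independent. Its induction needs every tree to be additive, which fails when a tree splits one child on a second feature and does not split the other child in the same way.

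The second is why TreeInner selects features well. Sun (2022) observed negative scores on noisy features, hypothesized that this bias is helpful, and asked how the choice of IFA matters.

We answer the first question for oblivious trees, which use one split per level (Prokhorenkova et al., 2018). We explain the negative scores for trees of any shape. Our contributions are these:

- Greedy oblivious boosting and its PreDecomp attributions attain the minimax rate for high-dimensional additive models (Theorem 1). Total gain and TreeInner estimate the variances of the components (Theorem 2).
- For any regression function, the ensemble creates only negligible spurious interactions, and both GFAs lie between main and total effects (Theorem 3). With feature subsampling they also find features that have no marginal effect (Theorem 4).
- Corrected TreeInner scores of noisy features are always nonpositive in expectation exactly when the IFA is a positive semidefinite operator that ignores unused features (Theorem 5). This yields optimal selection with no stopping rule (Theorem 6).

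### 1.1 Related Works

**Gradient boosting.** Classical consistency results assume a nearly best base learner in every round (Zhang and Yu, 2005; Biau and Cadre, 2017), or use one feature at a time (Bühlmann, 2006). Top-down trees of depth two or more meet neither condition. Dombry and Duchamps (2022) treat randomized splits in fixed dimension, and Ustimenko et al. (2023) relate randomized oblivious boosting to kernel regression. Ki and Guntuboyina (2026) analyze the optimization problem behind XGBoost and leave the greedy algorithm open. For CART on high-dimensional additive models, Klusowski and Tian (2024) obtain a logarithmic rate, and Tan et al. (2022) show that honest leaf-averaging trees miss the minimax rate.

To our knowledge, Theorem 1 is the first minimax guarantee for the attributions of greedily boosted trees deeper than stumps. Our comparison with a noiseless run that uses the same splits follows Bühlmann (2006).

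**Individualized Feature Attribution (IFA).** Under independence, SHAP shares each functional ANOVA component equally among its features (see Hiabu et al., 2023). We use this known formula.

**Global Feature Attribution (GFA).** For trees and forests, Li et al. (2019) bound the gain of noisy features, Zhou and Hooker (2021) give an unbiased variant, and Scornet (2023) finds the limit of the gain in additive models. These arguments do not cover boosting, where residuals inherit the errors of earlier trees. Adler and Painsky (2022) study the bias of boosting empirically.

Marginal screening already selects features in additive models (Klusowski and Tian, 2021); our subject is the scores of the boosted model itself. With SHAP, the expected score in Theorem 5 equals the squared-loss SAGE value of Covert et al. (2020). Related lower bounds on importance appear in Zhang and Janson (2020). Using a negative quadratic term to absorb fluctuations is familiar from Liang et al. (2015).

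### 1.2 Organization

Section 2 treats PreDecomp and Section 3 treats global scores. Section 4 discusses limitations. All proofs are in the supplementary material.

## 2 INDIVIDUALIZED FEATURE ATTRIBUTIONS

### 2.1 Background and Notations

Except in Theorem 5, the features $X_1,\dots,X_p$ are independent. Each takes finitely many ordered values, every one with probability at least $b\in(0,1/2]$. We assume $|Y|\le1$ and write $f^*=\mathbb E(Y\mid X)$. Feature $k$ is *noisy* if $f^*$ does not depend on $x_k$, and *relevant* otherwise. Unmarked norms and inner products are in $L^2(X)$.

The sets $\mathcal D_{\rm train}$ and $\mathcal D_{\rm valid}$ are independent, with $N$ iid samples each. We write $\hat{\mathbb E}_{\mathcal D}$ for the average over $\mathcal D$, and $\hat{\mathbb E}$ for the training average. For $p\ge2$ and $\delta\in(0,1/2]$, put
$$\theta=\sqrt{\log(p/\delta)/N}.$$
Constants $c,C,C_0,\dots$ depend only on $b$, the maximal depth $d$ and the penalty $\lambda\ge0$. We assume $\theta\le c$ throughout.

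Let $\mathbb E_k$ average out $x_k$, and let $L_k=\mathrm{Id}-\mathbb E_k$. The ANOVA projections
$$Q_U=\prod_{k\in U}L_k\prod_{k\notin U}\mathbb E_k,\qquad U\subseteq[p],$$
are mutually orthogonal and sum to the identity. Write $Q_k=Q_{\{k\}}$. The main effect of feature $k$ is $h_k=Q_kf^*$, and $f^*$ is *additive* if $f^*=\mathbb EY+\sum_kh_k$.

A *split* is a nontrivial test $x_k\le t$. A *grid* $g$ is a set of splits, and its *cells* are the nonempty boxes they cut out. Let $P_g$ be conditional expectation given the cell. Its regularized sample version is
$$\hat P_gr=\sum_{\text{cells }A}\frac{\hat{\mathbb E}(r\mathbf 1_A)}{\hat{\mathbb E}\mathbf 1_A+\lambda/N}\,\mathbf 1_A .$$
If $g'$ adds one split to $g$, the *gain* of that split is $\hat{\mathbb E}[r(\hat P_{g'}-\hat P_g)r]$. This is the usual regularized gain, summed over a level and divided by $N$.

**Definition 1 (Oblivious Boosting).** Fix a learning rate $\alpha\in(0,1]$ and let $f_{[0]}=\hat{\mathbb E}y$. Round $m$ forms the residual $r_m=y-f_{[m-1]}(x)$. It builds grids $\emptyset=g_{m,0}\subset g_{m,1}\subset\cdots$ one split at a time, and ends at a grid $g_m$ with between $1$ and $d$ splits. Then
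$$f_m=\alpha\hat P_{g_m}r_m,\qquad f_{[m]}=f_{[m-1]}+f_m .$$
The procedure is *greedy* if every added split maximizes the gain.

This is the plain least-squares form of CatBoost with its randomization switched off. For these trees, the PreDecomp attribution of Sun (2022) is
$$f_{m,k}=\alpha\sum_{i:\text{ level }i\text{ splits on }k}(\hat P_{g_{m,i}}-\hat P_{g_{m,i-1}})r_m,\qquad f_{[M],k}=\sum_{m=1}^Mf_{m,k}.$$

### 2.2 Why the Shape of the Tree Matters

**Proposition 1 (Only Grids Preserve Additivity).** Every $P_g$ commutes with every $Q_U$. Conversely, if conditional expectation on a partition into boxes maps all additive functions to additive functions, then the partition is a grid.

*Proof.* The argument is given in Section 5.1.

### 2.3 Recovering Additive Models

Fix a threshold $\kappa$. Let $M$ be the first $m\ge0$ at which every root split has gain below $\kappa^2$ for the residual $y-f_{[m]}$. Define
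$$\ell_k=\log(1+\|h_k\|^2/\kappa^2),\qquad \ell_{\max}=\max_k\ell_k .$$

**Theorem 1 (Additive Recovery at the Minimax Rate).** Let $f^*$ be additive, let boosting be greedy, and let $C_0\theta\le\kappa\le1$. With probability at least $1-\delta$, we have $\alpha M\le C\sum_k\ell_k$ and
$$\|f_{[M]}-f^*\|^2+\sum_{k=1}^p\|f_{[M],k}-h_k\|^2\le C\kappa^2\Big(1+\sum_k(\ell_k+\ell_k^2)\Big).$$
If $\kappa=C_0\theta$ and at most $s\ge1$ features are relevant, the right side is at most
$$C\min\Big\{\sqrt{\frac{\log(p/\delta)}N},\ \frac{s\log^2N\,\log(p/\delta)}N\Big\}.$$

*Proof.* The argument is given in Section 5.3.

The first bound needs no sparsity, and the stopping rule does not use $s$.

**Remark 1 (Optimality).** We adapt the standard lower bound of Raskutti et al. (2011). Let $p\ge N$ and $s\le\sqrt{N/\log p}$. Take $X$ uniform on $\{\pm1\}^p$. Let $Y\in\{\pm1\}$ have conditional mean $\epsilon\sum_{k\in S}X_k$, with $|S|=s$ and $\epsilon^2=c\log p/N$.

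The sample has Kullback–Leibler divergence at most $Ns\epsilon^2$ from the pure-noise law. Since $s\le\sqrt p$, there are $\exp(c's\log p)$ sets $S$ with pairwise symmetric differences of size at least $s/2$. For small $c$, Fano's inequality forces a squared error of order $s\log p/N$ with probability at least $1/2$, both for $f^*$ and for $(h_k)_k$. It also rules out exact recovery of $S$.

Hence the second bound in Theorem 1 is optimal up to $\log^2N$. Taking the largest $s$ shows that the first is optimal up to a constant.

## 3 GLOBAL FEATURE ATTRIBUTIONS

### 3.1 What Total Gain and TreeInner Estimate

We normalize the scores as
$$I_k=(2-\alpha)\sum_{m=1}^M\hat{\mathbb E}_{\mathcal D}[f_{m,k}\,r_m].$$
Up to the factor $\alpha(2-\alpha)/N$, this is total gain when $\mathcal D=\mathcal D_{\rm train}$, and TreeInner with PreDecomp when $\mathcal D=\mathcal D_{\rm valid}$. The next three theorems hold for both choices.

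**Theorem 2 (Scores in Additive Models).** In the setting and on the event of Theorem 1,
$$\big|I_k-\|h_k\|^2\big|\le\varepsilon_k\|h_k\|+\varepsilon_k^2\quad\text{for all }k,$$
where $\sum_k\varepsilon_k^2\le C\kappa^2\sum_k\ell_k$ and $\max_k\varepsilon_k^2\le C\kappa^2\ell_{\max}$. In particular, if every relevant feature has $\|h_k\|^2\ge16C\kappa^2\ell_{\max}$, then all relevant features outrank all noisy ones.

*Proof.* The argument is given in Section 5.3.

**Theorem 3 (Arbitrary Regression Functions).** Let $f^*$ and the rule for choosing splits be arbitrary. Let $T=\alpha M\in[1,1/\theta]$. With probability at least $1-\delta$:

1. Spurious components and noisy features satisfy
$$\sum_{U\ne\emptyset:\,Q_Uf^*=0}\|Q_Uf_{[M]}\|^2+\sum_{k\text{ noisy}}|I_k|\le C\theta^2T^2.$$
2. Every $A\subseteq[p]$ satisfies $\sum_{k\in A}I_k\le\mathbb E\operatorname{Var}(f^*\mid X_{A^c})+C\theta T$.
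3. If the root splits are greedy, then $I_k\ge\|h_k\|^2-C(\theta T+1/T)$ for every $k$.

*Proof.* The argument is given in Section 5.4.

To reach features with $h_k=0$, we use a bounded-depth form of the merged-staircase property (Abbe et al., 2022; Tan et al., 2024). Call distinct features $k_1,\dots,k_j$, with $j\le d$, a *chain* if for each $i$ there is a set $U$ with $k_i\in U\subseteq\{k_1,\dots,k_i\}$ and $Q_Uf^*\ne0$.

**Theorem 4 (Features Without a Marginal Effect).** Let the features be binary. Fix $\alpha,\rho\in(0,1)$, the function $f^*$, and the law of its $s$ relevant features. Suppose that

- every nonempty $U$ with $Q_Uf^*\ne0$ is contained in a chain;
- each of the $d$ levels retains every feature independently with probability $\rho$, and splits on the best unused retained feature if there is one;
- $M\to\infty$, $\delta\to0$ and $\theta M(1-\alpha)^{-M}\to0$, which can be arranged whenever $\log p=o(N)$.

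Then $\|f_{[M]}-f^*\|\to0$ in probability. With probability tending to one, all relevant features outrank all noisy ones.

*Proof.* The argument is given in Section 5.4.

The coefficients need not be generic, and $s$ may exceed $d$.

### 3.2 The Sign of TreeInner

In this subsection the trees may have any shape and depth, and $X$ may have any distribution with full support on a finite product space. An IFA assigns functions $\phi_k(t)$ to each tree $t$. We require only that multiplying the leaf values by a real number multiplies $\phi_k(t)$ by that number.

For an ensemble with $f_{[0]}=0$, consider the expected held-out score with the residual taken halfway through each step:
$$\overline W_k=\sum_{m=1}^M\big\langle\phi_k(f_m),\,2f^*-f_{[m-1]}-f_{[m]}\big\rangle .$$
Call the IFA *safe* if $\overline W_k\le0$ for every $k$, every ensemble, and every real function $f^*$ that does not depend on $x_k$.

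**Theorem 5 (Safe Attributions).** An IFA is safe if and only if each $\phi_k$ is a self-adjoint positive semidefinite linear operator, acting on the prediction function, that vanishes on functions not depending on $x_k$. In that case, with $q_k(f)=\langle\phi_kf,f\rangle$, every $f^*$ satisfies
$$\overline W_k=q_k(f^*)-q_k(f^*-f_{[M]}).\tag{1}$$
A safe IFA whose attributions sum to the prediction, up to a constant, exists if and only if the features are independent.

*Proof.* The argument is given in Section 5.5.

Under independence, SHAP is the operator $S_k=\sum_{U\ni k}Q_U/|U|$, so it is safe. Its form $q_k(f^*)$ is the Shapley effect of Owen (2014). By (1), each $\overline W_k$ is a lower bound on the Shapley effect, and the deficits sum to $\operatorname{Var}(f^*-f_{[M]})$.

PreDecomp is not safe for all ensembles, because it depends on more than the prediction function. For $x_1x_2$ on the uniform square $\{\pm1\}^2$, it credits whichever feature is split last.

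The original TreeInner uses $f_{[m-1]}$ in place of the midpoint. For a safe IFA this adds $\sum_mq_k(f_m)$ to (1). A noisy feature then has expected score proportional to $-\sum_{j<m}\langle\phi_kf_j,f_m\rangle$. This is negative exactly when the trees, on balance, reinforce one another's dependence on that feature.

### 3.3 Selection Without a Stopping Rule

We return to independent features. For a sum $F$ of functions of at most $d$ features, define
$$\|F\|_*=\inf\Big\{\sum_i\|u_i\|_\infty:\ F=\sum_iu_i,\ \text{each }u_i\text{ depends on at most }d\text{ features}\Big\}.$$
Up to a factor $4^d$, this is the sum of the sup norms of the ANOVA components of $F$ under any product law, so it can be evaluated from the trees.

By (1), the expected score does not depend on how the ensemble is divided into trees. We therefore treat $f_{[m]}$ as one tree. Let $\hat S_k$ be SHAP with the product of the training marginals as background, and put
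$$W_k(m)=\hat{\mathbb E}_{\mathcal D_{\rm valid}}\big[\hat S_kf_{[m]}\cdot(2y-f_{[m]})\big],\qquad\theta_M^2=\frac{\log(pM/\delta)}N .$$
*Select* feature $k$ if $W_k(m)>C_*(1+\|f_{[m]}\|_*)^2\theta_M^2$ for some $m\le M$.

**Theorem 6 (Optimal Selection).** There is a constant $C_*$ such that, for every fixed $M$, the following hold with probability at least $1-2\delta$.

1. No noisy feature is selected. This holds for any $f^*$ and any method that builds $M$ trees of depth at most $d$ from the training data, oblivious or not.
2. Suppose $f^*$ is additive with $s$ relevant features, boosting is greedy and oblivious, and $\alpha M\ge C\min\{s\log N,1/\theta\}$. Then every feature with $\|h_k\|^2\ge C\theta_M^2$ is selected.

*Proof.* The argument is given in Section 5.6.

By Remark 1, this signal strength has the optimal order when $M$ and $1/\delta$ are at most polynomial in $p$. The late rounds may over-fit arbitrarily. As a noisy feature enters the model, its score fluctuates more, but the negative mean in (1) grows fast enough to absorb the fluctuation. In this sense the bias is helpful, as Sun (2022) hypothesized.

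## 4 DISCUSSION

Under independence, a population oblivious tree acts on each ANOVA component separately. This keeps the errors made on different features apart, and it is why the attributions of a long greedy run can be controlled.

### 4.1 Limitations

Our recovery results need independent features and oblivious trees. For the asymmetric trees of XGBoost we prove only Theorem 5 and the first part of Theorem 6. The constants are exponential in $d$ and polynomial in $1/b$, so the theorems give rates and do not prescribe practical thresholds. We make no optimality claim for unbinned features or unbounded responses. We report no experiments.

### 4.2 Societal Impact

These guarantees concern prediction and have no causal content. They should not be assumed in high-stakes applications with strongly dependent features.

# Supplementary Materials

## 5 PROOFS

### 5.1 Proof for Proposition 1

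By independence, $P_g$ is a tensor product of one-dimensional conditional expectations. The product of the $k$th factor with $\mathbb E_k$, in either order, is $\mathbb E_k$. So $P_g$ commutes with every $\mathbb E_k$, and hence with every $Q_U$.

For the converse, let $P$ be conditional expectation on the partition. For each $k$, merge overlapping $k$th sides of the boxes into a partition $\mathcal C_k$ of the $k$th axis. An additive function is constant on every box exactly when its $k$th component is $\mathcal C_k$-measurable for every $k$.

Let $h$ depend only on $x_k$. By assumption $Ph$ is additive, so it is the projection of $h$ onto the space just described. By independence, this projection is $\mathbb E(h\mid\mathcal C_k)$. Take a box with $k$th side $J\subseteq J'\in\mathcal C_k$, and let $h=\mathbf 1_J$. On this box $Ph=1$, while $\mathbb E(h\mid\mathcal C_k)=\Pr(J)/\Pr(J')$. Hence $J=J'$, and the partition is the grid $\prod_k\mathcal C_k$. ∎

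We record two consequences for later use.

First, suppose $g'$ adds a split on $k$ to $g$. Then $P_{g'}-P_g$ is an orthogonal projection, and $\mathbb E_kP_{g'}=\mathbb E_kP_g$. Write $P_m=P_{g_m}$, and let $\Pi_{m,k}$ be the sum of these projections over the levels of tree $m$ that split on $k$. For fixed $m$ the $\Pi_{m,k}$ are mutually orthogonal, commute with every $Q_U$, and sum to $P_m-P_\emptyset$. Moreover,
$$\Pi_{m,k}=\Pi_{m,k}P_mL_k,\qquad\Pi_{m,k}Q_k=P_mQ_k.\tag{2}$$

Second, call $a=\|(P_{g'}-P_g)e\|$ the *strength* of the added split for a function $e$. Then:
$$\text{if }g\text{ does not use }k,\text{ some split on }k\text{ has strength at least }b\|Q_ke\|.\tag{3}$$
To see this, put $u=Q_ke$. The split $x_k\le t$ has strength
$$a_t\ge\|P_{\{x_k\le t\}}u\|\ge2\,|\mathbb E(u\mathbf 1\{X_k\le t\})|.$$
Subtracting at consecutive thresholds gives $\Pr(X_k=v)|u(v)|\le\max_ta_t$ for every value $v$, and (3) follows.

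### 5.2 Sampling Error and Its Propagation

There are at most $(1+p/b)^{2d}$ events $\{X_U=v\}$ with $|U|\le2d$. By Hoeffding's inequality, there is an event $\Omega$ of probability at least $1-\delta$ on which both samples estimate every $\Pr(X_U=v)$ and $\mathbb E(Y\mathbf 1\{X_U=v\})$ within $C\theta$. We work on $\Omega$.

**Lemma 1.** Let $r=y-F$, $e=f^*-F$ and $\zeta\ge C_1\theta(1+\|F\|_*)$. For grids with at most $d$ splits:

1. $\|\hat P_gr-P_ge\|\le\zeta$.
2. If $g'$ adds to $g$ a split of strength $a$ for $e$, then on either sample
$$\big|\hat{\mathbb E}_{\mathcal D}[r(\hat P_{g'}-\hat P_g)r]-a^2\big|\le\zeta a+\zeta^2 .$$
3. If a split of strength $a$ has at least the gain of one of strength $a'$, then $a\ge a'-3\zeta$.

*Proof.* Put $B=1+\|F\|_*$, so that $|r|,|e|\le B$. A function $u$ of at most $d$ features has $\|u\|_\infty\le b^{-d/2}\|u\|$. Expanding $F$ as in the definition of $\|F\|_*$ gives
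$$\big|\hat{\mathbb E}_{\mathcal D}(ur)-\langle u,e\rangle\big|\le C\theta B\|u\|.\tag{4}$$
Every cell has probability at least $b^d$, and $\lambda/N\le\lambda\theta^2$. Comparing numerators and denominators in $\hat P_g$ proves part 1.

For part 2, let $\Pi=P_{g'}-P_g$ and $u=(\hat P_{g'}-\hat P_g)r$. By part 1, $\|u-\Pi e\|\le C\theta B$. Let $v_A$ be the fitted value on a cell $A$, so that $|v_A|\le B$. If a cell $A$ of $g$ has children $A'$ in $g'$, then
$$\hat{\mathbb E}(u\mathbf 1_A)=\frac\lambda N\Big(v_A-\sum_{A'}v_{A'}\Big).$$
Therefore $\|P_gu\|\le C\theta\|u\|+C\theta^2B\le C\theta(a+\theta B)$, and
$$\langle u,e\rangle=\langle u,\Pi e\rangle+\langle P_gu,e\rangle=a^2+O(\theta Ba+\theta^2B^2).$$
Together with (4), this proves part 2 for large $C_1$.

In part 3, part 2 gives $(a'-\zeta/2)^2\le(a+\zeta/2)^2+2\zeta^2$, so $a'\le a+3\zeta$. ∎

Let $e_m=f^*-f_{[m]}$. Define a noiseless run on the same grids by $\bar e_0=e_0$ and $\bar e_m=(\mathrm{Id}-\alpha P_m)\bar e_{m-1}$. Its attributions are
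$$\bar f_k=\alpha\sum_m\Pi_{m,k}\bar e_{m-1},\qquad\bar I_k=\alpha(2-\alpha)\sum_m\|\Pi_{m,k}\bar e_{m-1}\|^2 .$$
Below, $Q$ denotes any sum of distinct $Q_U$. By Proposition 1,
$$\|Q\bar e_m\|^2=\|Q\bar e_{m-1}\|^2-\alpha(2-\alpha)\|P_mQ\bar e_{m-1}\|^2.\tag{5}$$
Put $D_m=e_m-\bar e_m$ and $T=\alpha M$. Let $\tau_k$ be $\alpha$ times the number of trees that use feature $k$, so that $\sum_k\tau_k\le dT$.

**Lemma 2.** Suppose $\zeta\ge C_1\theta(1+\|f_{[m]}\|_*)$ for all $m<M$. For both $z=e$ and $z=D$,
$$\|Qz_m\|^2\le\|Qz_{m-1}\|^2-\alpha\|P_mQz_{m-1}\|^2+\alpha\zeta^2,\tag{6}$$
and $L_kz_m=L_kz_{m-1}$ when tree $m$ does not use $k$. Consequently $\|D_m\|^2\le T\zeta^2$ and $\|L_kD_m\|^2\le\tau_k\zeta^2$ for $m\le M$. Moreover,
$$\|f_{[M],k}-\bar f_k\|\le C\tau_k\zeta,\qquad|I_k-\bar I_k|\le C\Big(\zeta\sqrt{\tau_k\bar I_k}+\tau_k\zeta^2\Big).\tag{7}$$

*Proof.* The error $\xi_m=\hat P_{g_m}r_m-P_me_{m-1}$ lies in the range of $P_m$ and has norm at most $\zeta$. Both sequences satisfy
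$$z_m=(\mathrm{Id}-\alpha P_m)z_{m-1}-\alpha\xi_m.\tag{8}$$
Hence $Qz_m$ is the orthogonal sum of $(\mathrm{Id}-P_m)Qz_{m-1}$ and $(1-\alpha)P_mQz_{m-1}-\alpha Q\xi_m$. Convexity of the squared norm gives (6). If tree $m$ does not use $k$, then $L_kP_m=0$, so $L_kz_m=L_kz_{m-1}$.

Summing (6) from $D_0=0$ gives the bounds on $D_m$. With $Q=L_k$ and (2), it also gives
$$\alpha\sum_m\|\Pi_{m,k}D_{m-1}\|^2\le\tau_k\zeta^2.\tag{9}$$
For a tree that uses $k$, Lemma 1 gives $\|f_{m,k}-\alpha\Pi_{m,k}e_{m-1}\|\le2d\alpha\zeta$. The first bound in (7) now follows from (9) and Cauchy–Schwarz.

Let $J_k^2=\alpha(2-\alpha)\sum_m\|\Pi_{m,k}e_{m-1}\|^2$. Summing part 2 of Lemma 1 over the levels that split on $k$ gives
$$|I_k-J_k^2|\le\zeta\sqrt{2d\tau_k}\,J_k+2d\tau_k\zeta^2 .$$
By (9), $|J_k-\bar I_k^{1/2}|\le\zeta\sqrt{2\tau_k}$. These two estimates give the second bound in (7). ∎

### 5.3 Proof for Theorems 1 and 2

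The oscillations of the $h_k$ add up to that of $f^*$, which is at most $2$. Hence $\sum_k\|h_k\|\le1$. Since $\log(1+z^2)\le z$ for $z\ge0$, we get $\sum_k\ell_k\le1/\kappa$. Set
$$\beta=b^2/68,\qquad B_0=1+b^{-d/2}(5+2^{d+5}/\beta),\qquad\zeta=C_1\theta B_0 .$$
Choose $C_0\ge1$ so large that $\zeta^2\le\beta\kappa^2/(64d)$. Define the remaining main effect and the spurious interaction of feature $k$ by
$$\mu_k(m)=\|Q_ke_m\|^2,\qquad\nu_k(m)=\|(L_k-Q_k)e_m\|^2 .$$
Initially $\mu_k(0)=\|h_k\|^2$ and $\nu_k(0)=0$.

**Step 1: one round.** Consider a round $m\le M$ with $1+\|f_{[m-1]}\|_*\le B_0$, and evaluate all quantities at time $m-1$. Let $k$ be a feature of the tree, and let $a$ be the strength of its first split. By (3) and Lemma 1, $a\ge b\sqrt{\mu_j}-3\zeta$ for every feature $j$ unused above that level, including $j=k$.

Call $k$ *productive* in this round if some such $j$ has $\mu_j\ge\kappa^2/16$. Since $3\zeta\le b\kappa/8$, a productive feature satisfies
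$$a^2\ge\frac{b^2}4\max\{\mu_k,\kappa^2/16\}\ge\beta(\mu_k+\kappa^2).\tag{10}$$

The root has gain at least $\kappa^2$, so its strength satisfies $a\ge\kappa-\zeta\ge\kappa/2$. For the root feature, $a\le\|P_mQ_ke_{m-1}\|\le\sqrt{\mu_k}$. It is therefore productive, with $\mu_k\ge\kappa^2/4$. By (6) and (10), it satisfies
$$\mu_k(m)\le(1-\alpha\beta)\mu_k(m-1).$$

Define the global potential
$$\Theta(m)=\sum_k\log\max\{16\mu_k(m)/\kappa^2,\,1\}.$$
The root term falls by at least $\alpha\beta$. By (6), each other feature of the tree raises its term by at most $16\alpha\zeta^2/\kappa^2\le\alpha\beta/(4d)$. The remaining terms do not change. Hence
$$\Theta(m)\le\Theta(m-1)-\alpha\beta/2.\tag{11}$$

Define also the local potential
$$\Psi_k=\log(1+\mu_k/\kappa^2)+\nu_k/\kappa^2,\qquad\Psi_k(0)=\ell_k .$$
Apply (6) to $Q_k$ and to $L_k-Q_k$, and use concavity of the logarithm. Since $a\le\|P_mL_ke_{m-1}\|$, every productive feature satisfies
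$$\Psi_k(m)-\Psi_k(m-1)\le\alpha\Big(\frac{2\zeta^2}{\kappa^2}-\frac{\|P_mL_ke_{m-1}\|^2}{\kappa^2+\mu_k}\Big)\le-\frac{\alpha\beta}2.\tag{12}$$

**Step 2: the norm stays bounded.** We show by induction that $1+\|f_{[m]}\|_*\le B_0$ for all $m\le M$. This is clear for $m=0$. If it holds before time $m$, then (11) gives
$$\alpha m\le\frac{2\Theta(0)}\beta\le\frac{32}\beta\sum_k\ell_k\le\frac{32}{\beta\kappa}.\tag{13}$$
By (8), $\|Q_Ue_m\|\le\|Q_Ue_0\|+\alpha\sum_{j\le m}\|Q_U\xi_j\|$. Each $\xi_j$ has at most $2^d$ nonzero components. Also $\sum_U\|Q_Ue_0\|\le3$ and $\sum_U\|Q_Uf^*\|\le2$. Since $\zeta\le\kappa$,
$$\sum_U\|Q_Uf_{[m]}\|\le5+2^d\alpha m\zeta\le5+2^{d+5}/\beta .$$
Every nonzero component involves at most $d$ features, so $1+\|f_{[m]}\|_*\le B_0$. This closes the induction. In particular $M$ is finite and satisfies (13).

**Step 3: no feature is used for long.** Let $m_0$ be the first $m\le M$ at which fewer than $d$ features have $\mu_j(m)\ge\kappa^2/16$. Put $m_0=M$ if there is no such $m$.

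In rounds $m\le m_0$, every feature of the tree is productive, because at most $d-1$ features lie above any level. By (12), these rounds contribute at most $2\ell_k/\beta$ to $\tau_k$, and $\Psi_k(m_0)\le\ell_k$.

If $m_0<M$, fewer than $d$ terms of $\Theta(m_0)$ are nonzero, and each is at most $16\ell_{\max}$. So (11) gives $\alpha(M-m_0)\le32d\ell_{\max}/\beta$. Thus $\tau_k\le2\ell_k/\beta+t_k$, where $t_k\ge0$ and $\sum_kt_k\le C\ell_{\max}$. With $w_k=\ell_k+t_k$, we obtain
$$\tau_k\le Cw_k,\quad\sum_kw_k\le C\sum_k\ell_k,\quad\sum_kw_k^2\le C\sum_k\ell_k^2,\quad\max_kw_k\le C\ell_{\max}.\tag{14}$$

**Step 4: the final errors.** At time $M$ every root gain is below $\kappa^2$. By Lemma 1 every root strength is at most $2\kappa$, so (3) gives
$$\mu_k(M)\le4\kappa^2/b^2.\tag{15}$$
By (5) and Lemma 2,
$$\|Q_k\bar e_M\|\le\min\{\|h_k\|,\ 2\kappa/b+\zeta\sqrt{\tau_k}\}.$$
Since $\min\{z^2,1\}\le2\log(1+z^2)$, it follows that $\|Q_k\bar e_M\|^2\le C\kappa^2w_k$.

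The noiseless residuals stay additive by (5). So (2) gives $\Pi_{m,k}\bar e_{m-1}=P_mQ_k\bar e_{m-1}$, and the sums telescope:
$$\bar f_k=h_k-Q_k\bar e_M,\qquad\bar I_k=\|h_k\|^2-\|Q_k\bar e_M\|^2 .$$
The constant component of $\bar e_M$ is at most $C\theta$ in absolute value. Lemma 2 now gives
$$\|e_M\|^2\le C\kappa^2\Big(1+\sum_kw_k\Big),\qquad\|f_{[M],k}-h_k\|^2\le C\kappa^2(w_k+w_k^2),$$
$$\big|I_k-\|h_k\|^2\big|\le C\big(\kappa\sqrt{w_k}\,\|h_k\|+\kappa^2w_k\big).$$
With (14) and $\varepsilon_k^2=C\kappa^2w_k$, these are the error bounds of both theorems.

The two rates in Theorem 1 follow from $\ell_k+\ell_k^2\le C\|h_k\|/\kappa$ and $\ell_k\le\log(1+N)$.

For the ranking in Theorem 2, let $h_{\min}$ be the smallest nonzero $\|h_k\|$. The hypothesis gives $\varepsilon_k\le h_{\min}/4$ for all $k$. Relevant scores are then at least $11h_{\min}^2/16$, and noisy scores are at most $h_{\min}^2/16$. ∎

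### 5.4 Proof for Theorems 3 and 4

Let $v_m=\hat P_{g_m}r_m$. Since $\hat{\mathbb E}(r_mv_m)\ge\hat{\mathbb E}v_m^2$, round $m$ lowers the training mean squared error by at least $\alpha\hat{\mathbb E}v_m^2$. Hence $\alpha\sum_m\hat{\mathbb E}v_m^2\le1$.

Every cell has training frequency at least $b^d/2$, so $\|v_m\|_\infty^2\le C\hat{\mathbb E}v_m^2$. By Cauchy–Schwarz, $\|f_{[m]}\|_*\le1+C\sqrt T$. For $T\ge1$, both lemmas therefore apply with $\zeta=C\theta\sqrt T$.

**Theorem 3.** If $U\ne\emptyset$ and $Q_Uf^*=0$, then $Q_U\bar e_m=0$ for all $m$, so $Q_Uf_{[M]}=-Q_UD_M$. Likewise $\bar I_k=0$ for noisy $k$. Lemma 2 gives part 1.

Let $L_A=\mathrm{Id}-\prod_{k\in A}\mathbb E_k$. By (2) and (5),
$$\sum_{k\in A}\bar I_k\le\alpha(2-\alpha)\sum_m\|P_mL_A\bar e_{m-1}\|^2\le\|L_Af^*\|^2=\mathbb E\operatorname{Var}(f^*\mid X_{A^c}).$$
In particular $\sum_k\bar I_k\le1$. By (7) and Cauchy–Schwarz, $\sum_k|I_k-\bar I_k|\le C\theta T$. This proves part 2.

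Again by (2) and (5), $\bar I_k\ge\|h_k\|^2-\|Q_k\bar e_M\|^2$. Summing (6) with $Q=\mathrm{Id}$ shows that some round has $\|P_me_{m-1}\|^2\le4/T+\zeta^2$. Its root is greedy, so (3) and Lemma 1 give
$$b\|Q_ke_{m-1}\|\le2/\sqrt T+4\zeta\quad\text{for every }k.$$
The norm $\|Q_k\bar e_m\|$ is nonincreasing in $m$, and $\|D_{m-1}\|\le\zeta\sqrt T$. Hence $\|Q_k\bar e_M\|^2\le C(1/T+\theta^2T^2)$, which proves part 3. ∎

**Theorem 4.** For binary features, $P_mQ_U$ equals $Q_U$ if tree $m$ uses all of $U$, and is zero otherwise. For $U\ne\emptyset$, therefore,
$$Q_U\bar e_m=(1-\alpha)^{n_U(m)}Q_Uf^*,$$
where $n_U(m)$ counts such trees up to round $m$. Let $\eta$ be $(1-\alpha)^M$ times the smallest nonzero $\|Q_Uf^*\|$ with $U\ne\emptyset$. By assumption, $\zeta$ and $\zeta\sqrt T$ are $o(\eta)$.

Fix a chain $k_1,\dots,k_j$. Consider the event that, for every $i\le j$, level $i$ retains $k_i$ and no other relevant feature. In each round, independently, this has probability at least $(\rho(1-\rho)^{s-1})^d$.

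On this event the tree follows the chain. Indeed, if the first $i-1$ levels do, then $k_i$ has strength at least $\eta-\zeta\sqrt T$. Every noisy feature has strength at most $\zeta\sqrt T$. Part 3 of Lemma 1 then forces the choice of $k_i$ for large $N$.

There are finitely many chains, and the number of rounds that follow each one tends to infinity in probability. So $\|\bar e_M\|\to0$ and $\|e_M\|\to0$ in probability.

Every relevant feature lies in a chain, and a round that follows this chain gives $\bar I_k\ge\alpha\eta^2$. By (7), $I_k\ge\bar I_k/2-o(\eta^2)$. Noisy features have $|I_k|\le CT\zeta^2=o(\eta^2)$, uniformly in $k$. ∎

### 5.5 Proof for Theorem 5

Suppose $\phi_k$ has the stated form. Since $f_m=e_{m-1}-e_m$, the $m$th term of $\overline W_k$ is
$$\langle\phi_k(e_{m-1}-e_m),\,e_{m-1}+e_m\rangle=q_k(e_{m-1})-q_k(e_m).$$
Summing gives (1). If $f^*$ does not depend on $x_k$, then (1) equals $-q_k(f_{[M]})\le0$.

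Conversely, let the IFA be safe. Every function on the finite feature space is represented by a tree. We take $f^*=0$ until stated otherwise.

*Linearity.* Suppose trees $t_j$ satisfy $\sum_jc_jt_j=0$ as functions. Start an ensemble with an arbitrary tree $G$, and then repeat the block $(ac_jt_j/n)_j$ a total of $n$ times. As $n\to\infty$,
$$\overline W_k\to-\langle\phi_k(G),G\rangle-2a\Big\langle\sum_jc_j\phi_k(t_j),\,G\Big\rangle .$$
The limit is nonpositive for every real $a$ and every $G$. So $\sum_jc_j\phi_k(t_j)=0$, and $\phi_k$ is a linear operator on prediction functions.

*Positivity and symmetry.* The one-tree ensemble $u$ gives $\langle\phi_ku,u\rangle\ge0$. The ensemble $(u,v,-u-v)$ gives $\langle\phi_ku,v\rangle-\langle\phi_kv,u\rangle\le0$. Exchanging $u$ and $v$ shows that $\phi_k$ is self-adjoint.

*Unused features.* Let $f^*=ah$, where $h$ does not depend on $x_k$. The one-tree ensemble $u$ gives $2a\langle\phi_ku,h\rangle\le q_k(u)$ for all $a$ and $u$. Hence $\phi_kh=0$.

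Finally, suppose that the attributions sum to the prediction up to a constant. Let $u$ depend only on $x_k$. Then $\phi_ju=0$ for $j\ne k$, so $\phi_ku=u-c$ for a constant $c$. Every $h$ that does not depend on $x_k$ satisfies
$$\langle u-c,h\rangle=\langle u,\phi_kh\rangle=0 .$$
Taking $h=1$ gives $c=\mathbb Eu$. Thus each $X_k$ is independent of the other features jointly, and the features are mutually independent. In the other direction, $S_k=\sum_{U\ni k}Q_U/|U|$ has all the required properties. ∎

### 5.6 Proof for Theorem 6

Let $q_k(f)=\langle S_kf,f\rangle$. Fix $k$ and $m$, and put
$$F=f_{[m]},\qquad B=1+\|F\|_*,\qquad u=\hat S_kF,\qquad G=2f^*-F.$$
All ANOVA components of $F$ have order at most $d$. Hence $\|S_kF\|^2\le q_k(F)$ and $\|L_kF\|^2\le d\,q_k(F)$.

*Estimated marginals.* The SHAP value of a function of at most $d$ features is an average of differences of partial averages. On the training part of $\Omega$, estimating the marginals changes it by at most $C\theta$ times the sup norm of the function. Therefore
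$$\|u-S_kF\|_\infty\le C\theta B,\qquad\|u\|_\infty\le2B,\qquad\|u\|\le\sqrt{q_k(F)}+C\theta B.$$
Also $u$ averages to zero in $x_k$ under the training marginal, so $\|\mathbb E_ku\|\le C\theta\|u\|$. Since $\mathbb E_kS_kF=0$,
$$\begin{aligned}|\langle u-S_kF,G\rangle|&\le|\langle u-S_kF,L_kG\rangle|+|\langle\mathbb E_ku,G\rangle|\\&\le C\theta B\big(\sqrt{q_k(F)}+\|L_kf^*\|\big)+C\theta^2B^2 .\end{aligned}$$
Moreover, $\langle S_kF,G\rangle=q_k(f^*)-q_k(e_m)$.

*Validation error.* Condition on the training data. The variable $u(X)(2Y-F(X))$ is bounded by $CB^2$ and has second moment at most $CB^2\|u\|^2$. Apply Bernstein's inequality with a union bound over $k$ and $m$. With probability at least $1-\delta$,
$$|W_k(m)-\langle u,G\rangle|\le CB\theta_M\|u\|+CB^2\theta_M^2 .$$
Combining these estimates with Young's inequality gives, for a suitable $C_*$,
$$\big|W_k(m)-q_k(f^*)+q_k(e_m)\big|\le\frac{q_k(F)+\|L_kf^*\|^2}{16}+C_*B^2\theta_M^2.\tag{16}$$

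*Part 1.* For noisy $k$ we have $L_kf^*=0$ and $q_k(e_m)=q_k(F)$. So (16) gives
$$W_k(m)\le-\tfrac{15}{16}\,q_k(F)+C_*B^2\theta_M^2$$
for every $m$, and $k$ is not selected.

*Part 2.* Let $\|h_k\|^2\ge C\theta_M^2$, and apply Section 5.3 with $\kappa=C_0\theta$. For large $C$ we have $\kappa\le1$, because $\|h_k\|\le1$. By (13), the run is at least as long as the stopping time considered there.

By (15), there is a first $m$, no later than that stopping time, with $\mu_k(m)\le4\kappa^2/b^2$. At this time $B\le B_0$. In every round up to $m$ that uses $k$, this feature is productive. So (12) gives $\nu_k(m)\le\kappa^2\ell_k$, and for large $C$,
$$q_k(e_m)\le\mu_k(m)+\nu_k(m)\le\frac{4\kappa^2}{b^2}+\kappa^2\log\Big(1+\frac{\|h_k\|^2}{\kappa^2}\Big)\le\frac{\|h_k\|^2}2 .$$
By additivity, $q_k(f^*)=\|L_kf^*\|^2=\|h_k\|^2$. It follows that $q_k(F)\le2q_k(f^*)+2q_k(e_m)\le3\|h_k\|^2$. Now (16) gives
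$$W_k(m)\ge\|h_k\|^2/4-C_*B^2\theta_M^2 .$$
This exceeds the selection threshold once $C>8C_*B_0^2$. ∎
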